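# Deterministic compressed sensing matrices with fewer rows from homogeneous polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $0<\delta<1$. For $k\ge2$ and $m\ge\max\{k,3\}$, put $\rho=\lceil \log m/\log(k\log m)\rceil$. We construct, deterministically and in time polynomial in $m$, a matrix with $m$ columns and $O(k^2\rho\log 2\rho)$ rows that has the restricted isometry property of order $k$ with constant $\delta$. Up to a common scalar, its entries can be taken in $\{0,\pm1\}$ or in $\{\pm1\}$. For $m$ superpolynomial in $k$, the best published polynomial-time bound known to us is $O(k^2\min\{\rho^2,\log m\})$. The new bound never exceeds this by more than a constant factor, and it is smaller by an unbounded factor when $m=k^{\omega(1)}$ and $\log m=k^{o(1)}$. The dependence on $k$ remains quadratic.

## 1 Introduction

Compressed sensing (CS) is concerned with reconstructing a long vector that has few nonzero entries from a short list of linear measurements. Searching for the sparsest vector consistent with the data is intractable in general. For suitable measurement matrices the search can be replaced by a linear program [7, 9], and the restricted isometry property (RIP) is the standard condition under which this works. Random matrices have the RIP with an optimal number of rows [4]. Deterministic constructions need many more.

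DeVore [8] obtained $0,1$-matrices with the RIP from the graphs of polynomials over a finite field. The paper [20] used homogeneous polynomials of degree $r$ in two variables over $\mathbb Z_p$. Its main theorem gives a $0,1$-matrix of size $p^3\times(p^{r+1}-1)$ which, after scaling, has the RIP with constant $\delta$ and order about $\delta p/r$.

Here we keep the same polynomials and, up to a constant factor, the same order. For fixed $\delta$ we reduce the number of rows to
$$O\!\left(\frac{p^2\log 2r}{r}\right).$$
For these parameters DeVore's matrix has $p^2$ rows, and the codes of Porat and Rothschild [19] give $O(p^2\log p/r)$ rows. The idea is to sort the possible values at each evaluation point into groups and to compress every group with one small sign matrix. The groups are large enough to be evenly loaded on average. They are also small enough for an optimal sign matrix to be found in polynomial time.

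The result has three limitations. The entries carry signs, although the measurements can still be taken with a $0,1$-matrix (Section 5). The gain over the better of [8] and [19] is at most logarithmic, and is claimed for fixed $\delta$. Finally, the construction does not pass the square-root barrier.

## 2 Recovering sparse vectors from linear measurements

Let $\Phi$ be a real $n\times m$ matrix, where $n$ should be much smaller than $m$. We observe $y=\Phi u$ and wish to find $u\in\mathbb R^m$. Write $\|v\|_0$ for the number of nonzero entries of $v$, and call $v$ *$k$-sparse* if $\|v\|_0\le k$. The sparsest explanation of the data is given by
$$P_0:\quad \min_v\|v\|_0\quad\text{subject to}\quad\Phi v=y,$$
and its convex relaxation is
$$P_1:\quad \min_v\|v\|_1\quad\text{subject to}\quad\Phi v=y.$$
We want matrices with few rows for which both problems return $u$ whenever $u$ is $k$-sparse.

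Throughout, $\log$ is the natural logarithm and $C$ denotes an absolute constant that may change from line to line. When $\delta$ is an input to an algorithm, we take it to be the reciprocal of an integer greater than $1$. Rounding $\delta$ down to such a number affects only constants.

## 3 Conditions under which $P_0$ and $P_1$ agree

**Definition 3.1.** The *coherence* of a matrix with unit columns $\phi_1,\dots,\phi_m$ is $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$.

**Definition 3.2.** A matrix $\Phi$ has the *RIP of order $k$ with constant $\delta$* if
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$$
for every $k$-sparse $x$. The least such $\delta$ is written $\delta_k$.

Candès [6] proved that if $\delta_{2k}<\sqrt2-1$, then every solution $\hat u$ of $P_1$ with $y=\Phi u$ satisfies
$$\|u-\hat u\|_2\le C'k^{-1/2}\min_{\|v\|_0\le k}\|u-v\|_1,\tag{1}$$
where $C'$ depends only on $\delta_{2k}$. In particular, $k$-sparse vectors are recovered exactly.

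For fixed $\delta$, random matrices need only $O(k\log(em/k))$ rows [4]. Deterministic matrices of order $k$ much larger than $\sqrt n$ were first found by Bourgain, Dilworth, Ford, Konyagin and Kutzarova [5]. Their exponent was improved in [11], and Kümmerle and Mixon [16] have reached $k=n^{2/3-o(1)}$. In these constructions the number of columns is at most a small fixed power of $n$.

For larger $m$, the published polynomial-time constructions known to us use the inequality $\delta_k\le(k-1)\mu$. Put
$$\rho=\rho(k,m)=\left\lceil\frac{\log m}{\log(k\log m)}\right\rceil .$$
The polynomial matrices of Kautz and Singleton [15] and DeVore [8], together with the codes of Porat and Rothschild [19], give
$$n=O\big(k^2\min\{\rho^2,\ \log m\}\big)\tag{2}$$
for fixed $\delta$. See Nelson, Nguyen and Woodruff [18] for the bound in this form. The table compares these results with ours.

| Construction | Entries before scaling | Rows for $m\approx p^{r+1}$, $k\asymp p/r$ | Rows in terms of $k,m$ |
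|---|---|---|---|
| [20] | $0,1$ | $p^3$ | $O(k^3\rho^3)$ |
| [8, 15] | $0,1$ | $p^2$ | $O(k^2\rho^2)$ |
| [19] | $0,1$ | $O(p^2\log p/r)$ | $O(k^2\log m)$ |
| Section 4 | $0,\pm1$ | $O(p^2\log(2r)/r)$ | $O(k^2\rho\log2\rho)$ |

A theorem of Alon [2] shows that, for $m\ge k^2$, coherence at most $1/k$ requires $\Omega(k^2\log m/\log k)$ rows. Our proof does not go through coherence. It comes within a factor $O(\log2\rho)$ of the best bound that the inequality $\delta_k\le(k-1)\mu$ could ever give.

The ingredients have precedents. Inserting a small dense matrix into the nonzero positions of a binary matrix is a form of code concatenation, used for coherence estimates in [3]. Grouping coordinates and treating each group with a small Euclidean object appears in the work of Indyk [14] and of Guruswami, Lee and Wigderson [13]. Lemma 4.3 uses conditional expectations as in [19]. Lemmas 4.4 and 4.5 are versions of standard facts [1, 4, 6, 10], proved here in the form we need. The new step is their combination in Proposition 4.6, and the row bound that follows from it.

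## 4 Deterministic construction from homogeneous polynomials in two variables

Let $p$ be prime and $1\le r<p$. Let $\mathcal P_r$ consist of the $p^{r+1}$ polynomials
$$Q(x,y)=\sum_{i=0}^r a_ix^iy^{r-i},\qquad a_i\in\mathbb Z_p.$$
To each $Q$ we attach the word $(Q(t,1))_{t\in\mathbb Z_p}$. The only algebraic fact needed is the following.

**Theorem 4.1** ([17, Chapter 6]). *A nonzero polynomial of degree at most $r$ in $j$ variables over $\mathbb Z_p$ has at most $rp^{j-1}$ zeros in $\mathbb Z_p^j$.*

Hence the words of two different members of $\mathcal P_r$ agree in at most $r$ positions. Our main result is as follows.

**Theorem 4.2.** *Suppose that $k=\lfloor\delta p/(2r)\rfloor\ge1$. A deterministic algorithm, running in time polynomial in $m=p^{r+1}$, constructs an $n\times m$ matrix $\Phi$ with unit columns such that*
$$n\le C\,\frac{p^2}{\delta r}\log\frac{2r}{\delta}\qquad\text{and}\qquad\delta_k(\Phi)\le\delta .$$
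*The matrix is a scalar multiple of a matrix with entries in $\{0,\pm1\}$.*

We describe the construction for an arbitrary set $\mathcal C$ of $m\ge2$ words $f=(f_1,\dots,f_w)$ over the alphabet $\{0,\dots,q-1\}$, since this form is used again later.

### Grouping the values

Let $1\le B\le q$ and $M=\lceil q/B\rceil$. Write each symbol $y$ as
$$y=c(y)B+u(y),\qquad 0\le u(y)<B,\quad 0\le c(y)<M.$$
Given shifts $\sigma_{t,c}\in\mathbb Z_B$, define the *group* of $y$ at position $t$ by
$$b_t(y)=u(y)+\sigma_{t,c(y)}\pmod B .$$
For every choice of shifts, the map $y\mapsto(b_t(y),c(y))$ is injective. For distinct $f,g\in\mathcal C$, let
$$X(f,g)=\#\{t:\ f_t\ne g_t\ \text{ and }\ b_t(f_t)=b_t(g_t)\}.$$

**Lemma 4.3.** *Suppose that $B=1$ or $B\log_2m\le w$. In time polynomial in $m,q,w$ one can find shifts such that $X(f,g)\le4w/B$ for all distinct $f,g\in\mathcal C$.*

**Proof.** The case $B=1$ is trivial. Otherwise, first let the shifts be independent and uniform. Fix $f,g$ and a position $t$ with $f_t\ne g_t$. If $c(f_t)=c(g_t)$, the two symbols are always in different groups. If not, they are in the same group with probability $1/B$. Different positions use independent shifts. Therefore the sum $F=\sum_{f\ne g}2^{X(f,g)}$ satisfies
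$$\mathbb E F\le m^2(1+1/B)^w .$$

Now fix the shifts one at a time, always choosing a value that minimizes the conditional expectation of $F$. At each stage, the conditional expectation of $2^{X(f,g)}$ is $\prod_t(1+\pi_t)$. Here $\pi_t\in\{0,1/B,1\}$ is the conditional probability that $t$ is counted by $X(f,g)$, and it can be read off from the shifts already fixed. So every step can be done exactly in polynomial time.

The conditional expectation never increases. At the end every pair therefore satisfies
$$X(f,g)\le2\log_2m+\frac wB\log_2e\le\frac{4w}{B}.\qquad\blacksquare$$

### The matrix used inside a group

**Lemma 4.4.** *Let $1\le h\le M$, and let $\eta$ be the reciprocal of a positive integer. In time polynomial in $(eM/h)^h$ and $1/\eta$ one can find $U_0\in\{\pm1\}^{d\times M}$ with*
$$d\le C\eta^{-2}h\log(eM/h)$$
*such that $U=d^{-1/2}U_0$ satisfies $\delta_h(U)\le\eta$.*

**Proof.** Let $\mathcal Z$ be the set of $h$-sparse vectors $z\in\mathbb Z^M$ with $\|z\|_2^2\le16h$. Each such vector has $\|z\|_1\le4h$. By choosing an $h$-element set containing the support, then the signs, then the absolute values, we can list $\mathcal Z$, and we obtain
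$$|\mathcal Z|\le\binom Mh2^h\binom{5h}{h}\le(64eM/h)^h .$$
Set $d=512\,\eta^{-2}\lceil\log_2(2|\mathcal Z|)\rceil$.

*A moment estimate.* Fix $z\in\mathcal Z$ and let $\varepsilon$ be uniform in $\{\pm1\}^M$. Put
$$Y=\frac{\langle\varepsilon,z\rangle^2}{16h},\qquad W=Y-\frac{\|z\|_2^2}{16h}.$$
Then $\mathbb EW=0$. The even moments of a sum of random signs are at most those of a Gaussian with the same variance, so $\mathbb EY^j\le(2j-1)!!\le2^jj!$. Since $|W|\le\max\{Y,1\}$, we have $\mathbb E|W|^j\le2^{j+1}j!$. Thus, for $0\le\lambda\le1/4$,
$$\mathbb Ee^{\pm\lambda W}\le1+2\sum_{j\ge2}(2\lambda)^j\le1+16\lambda^2\le e^{16\lambda^2}.\tag{3}$$

*Choosing the signs.* Put $\theta=1+\eta/(1024h)$ and $\lambda=16h\log\theta$, so that $\eta/128\le\lambda\le\eta/64$. For a sign matrix with rows $\varepsilon_1,\dots,\varepsilon_d$, define
$$S_z=\sum_{i=1}^d\big(\langle\varepsilon_i,z\rangle^2-\|z\|_2^2\big),\qquad F=\sum_{z\in\mathcal Z}\big(\theta^{S_z}+\theta^{-S_z}\big).$$
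For independent uniform signs, (3) gives $\mathbb EF\le2|\mathcal Z|e^{16\lambda^2d}$.

Fix the entries one at a time without increasing the conditional expectation of $F$. The conditional expectation of $\theta^{\pm S_z}$ is a product over the rows. Each factor is an average of at most $2^h$ integer powers of the rational number $\theta$, with exponents of absolute value at most $16h^2$. So it can be computed exactly within the stated time; note that $M$ and $2^h$ are both at most $(eM/h)^h$.

The resulting matrix $U_0$ satisfies $F\le2|\mathcal Z|e^{16\lambda^2d}$. Hence, for all $z\in\mathcal Z$,
$$\frac{|S_z|}{16hd}\le\frac{\log(2|\mathcal Z|)}{\lambda d}+16\lambda\le\frac\eta4+\frac\eta4 .$$
With $E=U^TU-I$, this says that $|z^TEz|\le8h\eta$ on $\mathcal Z$.

*Passing to all sparse vectors.* Let $E_T$ be a principal submatrix of $E$ of size $h$. Choose $v$ supported on $T$ with $\|v\|_2^2=16h$ and $|v^TEv|=16h\|E_T\|$. Round the entries of $v$ toward zero to get $z\in\mathcal Z$. Then $\|v-z\|_2\le\sqrt h$ and $\|v+z\|_2\le8\sqrt h$, so
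$$16h\|E_T\|\le|z^TEz|+|(v-z)^TE(v+z)|\le8h\eta+8h\|E_T\|.$$
Therefore $\|E_T\|\le\eta$. $\blacksquare$

An individual group may receive more than $h$ nonzero values. The next lemma controls the error in that case too.

**Lemma 4.5.** *Let $1\le s\le M$ and $h=\min\{2s,M\}$. If $\delta_h(U)\le\eta$, then every $z\in\mathbb R^M$ satisfies*
$$\big|\|Uz\|_2^2-\|z\|_2^2\big|\le2\eta\left(\|z\|_2^2+\frac{\|z\|_1^2}{s}\right).$$

**Proof.** Write $z=z_0+z_1+\cdots$, where $z_0$ holds the $s$ entries of largest absolute value, $z_1$ holds the next $s$, and so on. For $i\ge1$ we have $\|z_i\|_2\le\|z_{i-1}\|_1/\sqrt s$. Hence
$$\sum_i\|z_i\|_2\le\|z\|_2+\|z\|_1/\sqrt s .$$
Any two pieces are supported together on at most $h$ coordinates, so $|z_i^T(U^TU-I)z_j|\le\eta\|z_i\|_2\|z_j\|_2$. Summing over $i$ and $j$ bounds the error by $\eta(\|z\|_2+\|z\|_1/\sqrt s)^2$, which implies the claim. $\blacksquare$

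### The measurement matrix

**Proposition 4.6.** *Let $\mathcal C$ be a set of $m\ge2$ words of length $w$ over $\{0,\dots,q-1\}$, any two of which agree in at most $a$ positions. Suppose that*
$$1\le k\le q\le w\qquad\text{and}\qquad ka\le\delta w/2 .$$
*Then in time polynomial in $m$, $w$ and $1/\delta$ one can construct an $n\times m$ matrix $\Phi$ with unit columns, proportional to a matrix with entries in $\{0,\pm1\}$, such that*
$$n\le C\delta^{-2}\,wk\log(eq/k)\qquad\text{and}\qquad\delta_k(\Phi)\le\delta .$$

**Proof.** *Construction.* Put $\ell=\lceil\log_2m\rceil$. Let $B$ be the largest power of two not exceeding $\max\{1,\min\{k,w/\ell\}\}$, and set
$$M=\lceil q/B\rceil,\qquad s=\lceil k/B\rceil,\qquad h=\min\{2s,M\},\qquad\eta=\delta/28 .$$
Then $B\le k\le q$ and $s\le M$, and $B$ satisfies the hypothesis of Lemma 4.3. Take the shifts from Lemma 4.3 and the $d\times M$ matrix $U_0$ from Lemma 4.4, with its columns numbered $0,\dots,M-1$.

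The rows of $\Phi$ are indexed by triples $(t,b,i)$ with $1\le t\le w$, $b\in\mathbb Z_B$ and $1\le i\le d$. The columns are indexed by $f\in\mathcal C$. Define
$$\Phi_{(t,b,i),f}=\begin{cases}(wd)^{-1/2}\,(U_0)_{i,c(f_t)}&\text{if }b_t(f_t)=b,\\[2pt]0&\text{otherwise.}\end{cases}\tag{4}$$
Each column has exactly $wd$ nonzero entries, so it is a unit vector.

*The isometry constant.* Let $x$ be a $k$-sparse unit vector. Then $\sum_{f\ne g}|x_f||x_g|\le k$. Define $z_{t,b}\in\mathbb R^M$ by
$$z_{t,b}(c)=\sum_{f:\ b_t(f_t)=b,\ c(f_t)=c}x_f ,$$
and put
$$A_2=\frac1w\sum_{t,b}\|z_{t,b}\|_2^2,\qquad A_1=\frac1w\sum_{t,b}\|z_{t,b}\|_1^2 .$$
By (4), $\|\Phi x\|_2^2=\frac1w\sum_{t,b}\|Uz_{t,b}\|_2^2$. So Lemma 4.5 gives
$$\big|\|\Phi x\|_2^2-A_2\big|\le2\eta\,(A_2+A_1/s).\tag{5}$$

Since $y\mapsto(b_t(y),c(y))$ is injective,
$$A_2=1+\frac1w\sum_{f\ne g}x_fx_g\,\#\{t:f_t=g_t\}.$$
It follows that
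$$|A_2-1|\le ka/w\le\delta/2 .\tag{6}$$

Next, expand $\|z_{t,b}\|_1^2$. The diagonal terms sum to $\|z_{t,b}\|_2^2$. By the triangle inequality, the remaining terms sum to at most $\sum|x_f||x_g|$, taken over the ordered pairs with $f_t\ne g_t$ and $b_t(f_t)=b_t(g_t)=b$. Hence
$$A_1\le A_2+\frac1w\sum_{f\ne g}|x_f||x_g|\,X(f,g)\le A_2+\frac{4k}{B}\le\frac32+4s .$$
The right side of (5) is therefore at most $2\eta(\frac32+\frac32+4)=\delta/2$. Together with (6), this gives $\big|\|\Phi x\|_2^2-1\big|\le\delta$.

*The number of rows.* We have $k/B\le s\le2k/B$, $M\le2q/B$ and $s\le h\le2s$. Thus
$$h\log\frac{eM}{h}\le\frac{4k}{B}\log\frac{2eq}{k}.\tag{7}$$
By Lemma 4.4, $n=wBd\le C\delta^{-2}wk\log(eq/k)$.

*The running time.* It remains to check that $(eM/h)^h$ is polynomial in $m$ and $q$. The choice of $B$ gives $k/B\le2\max\{1,k\ell/w\}$. Since $k\le q\le w$,
$$\frac kw\log\frac{2eq}{k}\le\frac kq\log\frac{2eq}{k}\le2 .$$
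So the right side of (7) is at most $8\log(2eq)+16\ell$, and $(eM/h)^h\le(mq)^{C}$. $\blacksquare$

**Proof of Theorem 4.2.** Apply Proposition 4.6 to the words of $\mathcal P_r$, with $q=w=p$ and $a=r$. Since $\delta p/(4r)\le k\le\delta p/(2r)$, the hypotheses hold and the row bound takes the stated form. Also $1/\delta\le p\le m$, so the running time is polynomial in $m$. $\blacksquare$

The same argument handles any prescribed order and number of columns.

**Corollary 4.7.** *Let $k\ge2$, $m\ge\max\{k,3\}$ and $\rho=\rho(k,m)$. In time polynomial in $m$ and $1/\delta$ one can deterministically construct an $n\times m$ matrix $\Phi$ with unit columns, proportional to a matrix with entries in $\{0,\pm1\}$, such that*
$$n\le C\delta^{-3}k^2\rho\log(2\rho/\delta)\qquad\text{and}\qquad\delta_k(\Phi)\le\delta .$$

**Proof.** Put $r=2\rho$ and $L=\log(k\log m)>0$. Then $r\ge2(\log m)/L$, so $kr\ge2e^L/L\ge e^{L/2}$. Hence $r\log(kr)\ge\log m$.

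By Bertrand's postulate there is a prime $p$ with $2kr/\delta\le p\le4kr/\delta$. It satisfies $p>r$ and $p^{r+1}\ge(kr)^r\ge m$. Apply Proposition 4.6, with $q=w=p$ and $a=r$, to the words of the first $m$ polynomials of $\mathcal P_r$ in lexicographic order. $\blacksquare$

**Note 1.** Fix $\delta$. Since $\log2\rho=O(\rho)$ and $\rho\log2\rho=O(\log m)$, the bound of Corollary 4.7 never exceeds (2) by more than a constant factor.

Suppose now that $k\to\infty$, $m=k^{\omega(1)}$ and $\log m=k^{o(1)}$. Then $\rho\sim\log m/\log k\to\infty$ and $\log\rho=o(\log k)$. The ratio of (2) to the new bound has order
$$\frac{\min\{\rho,\log k\}}{\log\rho},$$
which tends to infinity. For example, when $m=k^{\lceil\log k\rceil}$, both terms in (2) give $O(k^2\log^2k)$ rows, whereas Corollary 4.7 gives $O(k^2\log k\log\log k)$.

If $\rho$ is bounded, or if $\log m\ge k^c$ for a fixed $c>0$, the two bounds have the same order.

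**Note 2.** The constructions behind (2) depend on the accuracy as $\delta^{-2}$, while ours depends on it as $\delta^{-3}$ up to a logarithm. They can therefore be preferable when $\delta$ is very small. The factor $\log2\rho$ comes from the logarithm in Lemma 4.4. For fixed small $\eta$, that lemma already has the optimal order of rows [12, Chapter 10].

## 5 On constructing $\pm1$ and $0,1$ measurement matrices

The zero entries in (4) can be removed without changing the size or the isometry constants.

**Theorem 5.1.** *Theorem 4.2, Proposition 4.6 and Corollary 4.7 also hold with a matrix $\Psi$ all of whose entries are $\pm n^{-1/2}$.*

**Proof.** Since $B$ is a power of two, there is a Sylvester–Hadamard matrix $H\in\{\pm1\}^{B\times B}$ with $H^TH=BI$. Set
$$\Psi=(I_w\otimes B^{-1/2}H\otimes I_d)\,\Phi .$$
The first factor is orthogonal, so $\|\Psi x\|_2=\|\Phi x\|_2$ for all $x$. By (4),
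$$\Psi_{(t,\beta,i),f}=(wBd)^{-1/2}\,H_{\beta,b_t(f_t)}\,(U_0)_{i,c(f_t)}=\pm n^{-1/2}.\qquad\blacksquare$$

In particular, the saving in measurements is available when only $0,1$ measurements can be taken.

**Corollary 5.2.** *Let $k\ge1$, $m\ge\max\{2k,3\}$ and $\rho=\rho(2k,m)$. In time polynomial in $m$ one can deterministically construct a $0,1$-matrix $A$ with $m$ columns and $O(k^2\rho\log2\rho)$ rows with the following property. For every $u\in\mathbb R^m$, a vector $\hat u$ satisfying (1), with an absolute constant, can be computed from $Au$ by linear programming.*

**Proof.** Take $\Psi$ from Theorem 5.1 with order $2k$ and $\delta=1/3$. Let $J$ be the all-ones matrix of the same size, and put $A_0=(J+\sqrt n\,\Psi)/2$. This is a $0,1$-matrix. Form $A$ by appending one row of ones to $A_0$. Then $Au$ determines
$$\Psi u=n^{-1/2}\Big(2A_0u-\Big(\sum_ju_j\Big)\mathbf 1\Big).$$
Since $1/3<\sqrt2-1$, solving $P_1$ for $\Psi$ gives (1). $\blacksquare$

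The RIP is asserted here for $\Psi$, and not for $A$ itself.

## 6 Extension to more variables

Let $v\ge2$ and $1\le r<p$. The homogeneous polynomials of degree $r$ in $v$ variables over $\mathbb Z_p$, together with zero, number
$$m=p^{\binom{r+v-1}{v-1}}.$$
The matrix built from their graphs in [20] has $p^{v+1}$ rows.

**Theorem 6.1.** *Suppose that $k=\lfloor\delta p/(2r)\rfloor\ge1$. In time polynomial in $m$ one can deterministically construct an $n\times m$ matrix $\Phi$ with unit columns such that*
$$n\le C\,\frac{p^{v}}{\delta r}\log\frac{2r}{\delta}\qquad\text{and}\qquad\delta_k(\Phi)\le\delta .$$
*Up to a common scalar, its entries can be taken in $\{0,\pm1\}$ or in $\{\pm1\}$.*

**Proof.** Setting the last variable equal to $1$ maps these polynomials injectively to polynomials of degree at most $r$ in $v-1$ variables. By Theorem 4.1, the words $(Q(t,1))_{t\in\mathbb Z_p^{v-1}}$ of two different polynomials agree in at most $rp^{v-2}$ positions.

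Apply Proposition 4.6 and Theorem 5.1 with $q=p$, $w=p^{v-1}$ and $a=rp^{v-2}$. The row bound follows as in Theorem 4.2. Since $1/\delta\le p\le w\le m$, the running time is polynomial in $m$. $\blacksquare$

**Note 3.** Theorem 6.1 reduces the row count of the several-variable construction in [20]. The improvement over the general bound (2) comes from the case $v=2$.
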